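# Bonsai with Signed Scores: The Approximability of Deviant Small Trees in Small-World Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Node scores in the differential analysis of networks have both signs. The constant-factor algorithms for heavy $k$-node subtrees need non-negative scores, and shifting the scores can make their guarantees vacuous.

We study the problem of finding a subtree with at most $k$ nodes whose total score is largest in absolute value. For graphs of diameter at most $d$, we give a deterministic polynomial-time algorithm with approximation ratio $O(\sqrt{\log k}+\log^3\min\{d,k\})$. The ratio is $O(\sqrt{\log k})$ whenever $d\le 2^{(\log k)^{1/6}}$. In this range the exponent $1/2$ is optimal: unless NP has quasi-polynomial-time algorithms, the ratio $(\log k)^{1/2-\epsilon}$ is unattainable even for diameter $O(\log k)$.

For $n$-node graphs with $20d\le k\le n/20$, both bounds also hold for finding the heaviest subtree with exactly $k$ nodes, under a quality measure that is invariant under shifts.

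**Keywords:** Graph Mining, Signed Scores, Cardinality Constraints, Approximation Thresholds

## 1 Introduction

When the nodes of a network are scored as above or below normal, how well can we locate the small connected part that deviates most? Can a guarantee for heavy small trees be independent of where the zero of the scale lies?

Seufert, Bedathur, Mestre, and Weikum [17] designed the Bonsai algorithm to find heavy subtrees of bounded size. Their motivating application is the search for deviant modules in protein interaction networks. Bonsai needs non-negative weights, whereas the scores in that application are signed [3], so their experiments first shift all scores. A shift preserves the ranking of the $k$-node trees, but it does not preserve approximation. After a large shift, even the worst tree is within a constant factor of the best. Dropping the shift does not restore the guarantee, since the largest signed weight of a connected subgraph is NP-hard to approximate within any constant [4, 6].

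We consider two objectives that are meaningful for signed scores. The first is the largest deviation in either direction. The second is the advantage of a $k$-node tree over the worst $k$-node tree. We determine the exponent of their approximability on graphs of small diameter, which is a typical feature of biological, social, and web graphs.

- The first objective can be approximated within $O(\sqrt{\log k}+\log^3\min\{d,k\})$ on graphs of diameter at most $d$ (Theorem 2). This gives $O(\log^3k)$ on all graphs, and $O(\sqrt{\log n})$ for all $k$ on graphs of polylogarithmic diameter.
- The same ratio holds for the second objective if $20d\le k\le n/20$ (Theorem 3).
- Even for $d=O(\log k)$, neither objective admits a constant ratio unless P = NP. Neither admits the ratio $(\log k)^{1/2-\epsilon}$ unless NP has quasi-polynomial-time algorithms (Theorem 4).

For unrestricted diameter, a gap remains between our upper and lower bounds.

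Chapter 2 defines the problems and collects tools. Chapter 3 presents the algorithm, and Chapter 4 transfers it to trees with exactly $k$ nodes. Chapter 5 proves the lower bound. Chapter 6 discusses earlier work, and Chapter 7 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be a connected graph with $n$ vertices and diameter at most $d$, and let $d,k\ge2$. We write $w(S)=\sum_{v\in S}w(v)$. For a family $\mathcal A$ of vertex sets, $\|\mathcal A\|=\sum_{P\in\mathcal A}|w(P)|$. The *size* of a set or tree is its number of vertices. "We can find" always means in deterministic polynomial time.

### 2.1 Cardinality-Constrained Trees with Signed Weights

**Problem 1: Most Deviant Subtree**

**Given** A graph $G$, weights $w:V\to\mathbb Q$, and a cardinality $k\le n$.

**Goal** Find a connected set $S$ with $|S|\le k$ that maximizes $|w(S)|$.

We call such a set a *solution* and $|w(S)|$ its *value*. The optimal value is $\mathsf{OPT}$.

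**Problem 2: Shift-Invariant $k$-Cardinality Tree**

**Given** The same input.

**Goal** Find a connected set $S$ with $|S|=k$ that maximizes $w(S)$.

Let $\mathsf{MAX}$ and $\mathsf{MIN}$ be the extreme weights of connected $k$-sets. For Problem 2, ratio $\alpha$ means
$$w(S)-\mathsf{MIN}\ge(\mathsf{MAX}-\mathsf{MIN})/\alpha .$$
This is the differential ratio [2]. Adding a constant to all weights does not affect it.

### 2.2 Subroutines

**Theorem 1.**

(i) For non-negative weights, Problem 1 has a polynomial-time constant-factor approximation [13, 15, 17].

(ii) Given non-negative edge costs, non-negative vertex penalties, and a root, we can find a tree containing the root whose edge cost plus penalty of omitted vertices is at most twice the minimum [9].

### 2.3 Pendant Families and Torsos

A family of disjoint connected sets is *pendant* on a connected set $A$ if every member is disjoint from $A$ and adjacent to $A$.

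**Lemma 1.**

(i) Let $b\ge1$ be an integer. A rooted tree with some marked edges can be split into edge-disjoint subtrees, each with fewer than $2b$ marked edges, and all but one with at least $b$. Every vertex is a non-top vertex of at most one subtree.

(ii) Given a connected set $A$ of size at most $K$, we can find a solution of value $\Omega(|w(A)|/(1+K/k))$.

(iii) Given a family $\mathcal A$ pendant on $A$, of total size at most $K$ including $A$, we can find a solution of value $\Omega(\|\mathcal A\|/(1+K/k))$.

*Proof.* (i) Take a deepest vertex with at least $b$ marked edges below it. Collect its child branches until they hold at least $b$ marked edges, detach them, and repeat.

(ii) Apply (i) to a spanning tree of $A$, with all edges marked and $b=\lfloor k/2\rfloor$. We obtain $m=O(1+K/k)$ solutions. Their weights sum to $w(A)$ plus the weights of $m-1$ repeated vertices. Hence one of the subtrees or a single vertex is good enough.

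(iii) Add to $A$ either all positive members or all negative members. The two resulting weights differ by $\|\mathcal A\|$. Apply (ii) to both sets. ∎

The *torso* of a family of disjoint connected sets has the members as its vertices. Two members are adjacent if a path joins them without meeting a third member. In a connected graph, every torso is connected. If we root a spanning tree of the torso, its non-root leaves are pendant on a connected set containing the root. A *claw* is a vertex together with three of its neighbors.

**Lemma 2.** Suppose that $m\ge1$ vertices of a connected simple graph are within distance 3 of a vertex of degree at least 3. Then we can find a spanning tree with at least $m/16+2$ leaves.

*Proof.* Take a maximal family of disjoint claws, say $c$ of them. Every vertex of degree at least 3 lies in one of them or is adjacent to one. Four rounds of breadth-first search therefore extend the claws to disjoint trees of depth at most 5 that cover the $m$ vertices.

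Such a tree with $\ell\ge3$ leaves has at most $5\ell+1\le16(\ell-2)$ vertices. So there are at least $m/16+2c$ leaves in total. Joining the trees by $c-1$ successive shortest paths destroys at most $2(c-1)$ leaves. Extending the result to a spanning tree does not reduce the number of leaves. ∎

## 3 Algorithm

### 3.1 Main Idea

**Theorem 2.** Problem 1 has a deterministic polynomial-time algorithm with ratio
$$\alpha(k,d)=O\bigl(\sqrt{\log k}+\log^3\min\{d,k\}\bigr).$$

We fix a target $g>0$. We either find a solution of value $\Omega(g)$ or conclude that $\mathsf{OPT}=O(\alpha g)$.

Light vertices are handled by repeated coarsening, which takes only $O(\log\min\{d,k\})$ rounds (Section 3.2). If the diameter is small, the heavy vertices either yield a good solution immediately or lie in a small *core*. In the core we select disjoint paths of large total absolute weight (Section 3.4). These paths need not form a pendant family. A pruning argument extracts a pendant subfamily and loses only a factor $O(\sqrt{\log k})$ (Section 3.3).

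### 3.2 Light Vertices

We first treat a given family at a single weight scale.

**Lemma 3.** Let $\mathcal X$ be a given family of disjoint connected sets, each of size at most $s$ and absolute weight at least $\tau$. Let $ts\le42k$. If $t$ members are pendant on some connected set $A$ of size at most $42k$, then we can find a solution of value $\Omega(\tau t)$ without knowing $A$.

*Proof.* Put $K=42k$. For $t<24$, apply Lemma 1(ii) to one member. Otherwise contract all members. The *short torso* joins two members if a path of at most $32K/t$ edges connects them without meeting a third. Call a member *rich* if it belongs to a claw of the short torso.

Take a spanning tree of the image of $A$, and attach the $t$ pendant members by marked edges. This tree has at most $2K$ edges. Lemma 1(i) with $b=4$ gives at least $t/8$ subtrees containing four of the pendant members each. At least $t/16$ of these subtrees have at most $32K/t$ edges.

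In the torso of such a subtree, one of the four members reaches each of the other three while avoiding the remaining two. This is impossible in a path or a cycle. So this torso contains a claw, and the subtree has a rich non-top vertex. Thus at least $t/16$ rich members meet $A$ or are adjacent to it.

Give weight 1 to one vertex of every rich member and weight 0 to all other vertices. Some connected set of size at most $2K$ has weight at least $t/16$. By Theorem 1(i), we find a connected set of size at most $2K$ that meets $\Omega(t)$ rich members.

Keep $\Omega(t)$ but at most $t$ of these members. For each, add the four members and three paths of a claw containing it. The resulting connected set has size $O(k)$. Within it, apply Lemma 2 to the torso of the added members. This makes $\Omega(t)$ members pendant, and Lemma 1(iii) finishes the proof. ∎

**Lemma 4.** Let $2\le M\le k$ and $L=\min\{k,dM\}$, and suppose that $|w(v)|\le Mg/k$ for all $v$. Then either we can find a solution of value at least $g$, or every connected set $S$ of size at most $2k$ satisfies $|w(S)|=O(g\log^3L)$.

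*Proof.* For a sufficiently large constant $C$, put
$$K=3k,\quad s_j=(5/4)^j,\quad J=\lfloor\log_{5/4}L\rfloor,\quad \delta=CJg/k,\quad \tau_j=\delta s_j .$$

*Construction.* For each level $j=0,\dots,J$ we partition $V$ into connected *clusters*, some of which are *active*. At level 0 the clusters are the single vertices, and those of absolute weight at least $\tau_0$ are active.

A *tie* at level $j$ is a path of adjacent clusters, of total size at most $s_{j+1}$, with two distinct active ends and inactive interior. Repeatedly select a smallest tie disjoint from those already selected, until none is left. Merging each selected tie gives level $j+1$. Among the merged ties and the unmerged active clusters, those of absolute weight at least $\tau_{j+1}$ are active at level $j+1$. All other clusters are inactive. Clusters at level $j$ have size at most $s_j\le k$.

We try every cluster as a solution. For every $j$, every occurring absolute weight $\tau$, and every $t\le42k/s_j$, we run Lemma 3 on the active clusters of level $j$ with absolute weight at least $\tau$. Step 4 below adds two more attempts. Assume that all values found are less than $g$.

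Then there is a constant $c\ge1$, independent of $C$, with the following property.

> (∗) If $t$ active clusters of level $j$, each of absolute weight at least $\tau$, are pendant on a connected set of size at most $14K$, then $\tau t\le cg$.

In particular $t\le t_j:=cg/\tau_j$, where $t_js_j=ck/(CJ)$. The restriction on $t$ in Lemma 3 is harmless, because $\lfloor t_j\rfloor+1\le 42k/s_j$. Once no cluster is active, the partition no longer changes. Until then $\tau_j<g$, so $t_j\ge1$.

A *$j$-set* is a connected union of clusters of level $j$.

*Step 1: most active clusters lie in series.* Take a $j$-set of size at most $14K$, and consider the torso of its active clusters within that set. Call a torso vertex *regular* if it and its neighbors have degree 2 and the torso is not a triangle. A regular vertex lies in no triangle. By (∗), every spanning tree of the torso has at most $t_j+1$ leaves. By Lemma 2, only $O(t_j)$ vertices are irregular.

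*Step 2: every $j$-set of size at most $K$ has at most $20K/s_j$ active clusters.* This is clear for $j=0$. Take a $(j+1)$-set of size at most $K$ and view it as a $j$-set. Suppose that it contains $m$ selected ties and $u$ unmerged active clusters. By induction, $u+2m\le20K/s_j$.

At most $2m$ regular unmerged clusters have the end of a selected tie as a torso neighbor. Indeed, such an end has degree 2 and is also adjacent to the other end of its tie.

Every other regular unmerged cluster has a path to an unmerged torso neighbor that avoids all selected ties. By maximality, this path has size greater than $s_{j+1}$. Choose one such path for each of these clusters. Regular vertices lie in no triangle, and they and their neighbors have degree 2, so every cluster lies on at most three chosen paths. Hence
$$u-2m\le 3K/s_{j+1}+O(t_j)\le5K/s_{j+1}.$$
The number of active clusters at level $j+1$ is therefore at most
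$$u+m=\tfrac34(u+2m)+\tfrac14(u-2m)\le20K/s_{j+1}.$$

The same count shows that the clusters of this set that become inactive at level $j+1$ have total absolute weight at most $20\delta K$. By induction, the inactive clusters of any $j$-set of size at most $K$ have total absolute weight at most
$$20(j+1)\delta K=O(J^2g).\tag{3.1}$$

*Step 3: moving up one level.* Let $j<J$, and let $S$ be a $j$-set of size at most $2k+jk/J$. We construct a $(j+1)$-set of size at most $|S|+k/J$ whose weight differs from $w(S)$ by $O(J^2g)$.

Consider the selected ties that meet $S$. Their ends outside $S$ are simultaneously pendant on $S$ extended along the ties. There are at most $t_j$ such ends, since $\lfloor t_j\rfloor+1$ of them would contradict (∗). Add their ties to $S$ and call the result $S_1$.

By (∗), the $i$-th largest absolute weight of an added end is at most $\min\{cg/i,\ s_jMg/k\}$. Summing over $i\le t_j\le k/s_j$ gives $O(g\log M)=O(Jg)$.

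Let $H$ be $S_1$ together with all remaining selected ties that meet $S$. It has the same active clusters as $S_1$. Since $|S_1|\le K$, Step 2 gives
$$|H|\le K+(10K/s_j)s_{j+1}<14K.$$
Call a selected tie in $H$ *ordinary* if its ends are regular in the torso of $H$ and adjacent in the torso of $S_1$.

The torso of $S_1$ is a connected spanning subgraph of the torso of $H$. It therefore omits at most one edge from each maximal path or cycle of regular vertices. By Step 1, only $O(t_j)$ selected ties in $H$ are not ordinary.

For an ordinary tie with ends $x,y$, consider the components of the inactive part of $H$ that are adjacent to both $x$ and $y$. They are adjacent to no other active cluster, so they meet no other selected tie. Some $x$–$y$ path of clusters in $S_1$ has its interior in these components. That path was available when the tie was selected, so it is at least as large as the tie.

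Delete these components from $H$, except for the clusters of the tie itself. Do this for every ordinary tie. The result is a $(j+1)$-set of size at most $|S|+O(t_js_j)\le|S|+k/J$. Its weight differs from $w(S)$ only through the added ends and through inactive clusters. By (3.1), the difference is $O(J^2g)$.

*Step 4: the last level.* By Step 3 and (3.1), every connected set of size at most $2k$ has weight within $O(J^3g)$ of the sum of at most $m=\lfloor20K/s_J\rfloor$ active clusters of level $J$. It remains to bound such sums by $O(g)$.

If $L=k$, then $m=O(1)$, and each cluster has value less than $g$.

If $L=dM$, take the $m$ heaviest positive active clusters, or all of them if there are fewer. Join them to a fixed vertex by shortest paths. The resulting set has size $O(k)$, and the added vertices have total absolute weight $O(mdMg/k)=O(g)$. Apply Lemma 1(ii) to it, and do the same for the negative clusters. Both attempts yield values less than $g$, so the sums are $O(g)$. ∎

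### 3.3 Pruning Many Scales at Once

In a graph with root $r$, a vertex set $Z\not\ni r$ is *exposed* if every $z\in Z$ has a path to $r$ that avoids $Z-z$. Equivalently, the vertices of $Z$ are pendant on a connected set containing $r$.

**Lemma 5.** Let $X\not\ni r$ be a nonempty vertex set in a connected graph, with values $a:X\to\mathbb Q_{\ge0}$. Suppose that

(i) no vertex of $X$ separates another vertex of $X$ from $r$, and

(ii) for every $Y\subseteq X$, we can find an exposed subset of $Y$ of size at least $|Y|/20$.

Then we can find an exposed $Z\subseteq X$ with $a(Z)=\Omega\bigl(a(X)/\sqrt{\log(2|X|)}\bigr)$.

*Proof.* Sort $X$ by decreasing value. Cut it into as many groups $X_0,\dots,X_{D-1}$ of sizes $20\cdot9^j$ as possible, followed by a remainder. Let $a_j$ be the smallest value in $X_j$. Then
$$a(X)\le20\max a+180\sum_{j<D}9^ja_j .$$
Any single vertex is exposed, so it suffices to compete with the sum.

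Choose exposed sets $Y_j\subseteq X_j$ of size $9^j$. Write $Y_{<j}$ and $Y_{\le j}$ for the corresponding unions. For $y\in Y_j$, fix a path to $r$ that avoids $Y_j-y$. Let $u(y)$ be the first vertex of this path in $Y_{<j}+r$. Mark the vertices of all $Y_j$ independently with probability $p=1/(8\lceil\sqrt D\rceil)$.

We build $Z$ in stages $j=0,\dots,D-1$, starting from $Z=\emptyset$. A vertex $v$ is *$Z$-reachable* if it has a path to $r$ that avoids $Z-v$.

*Stage $j$.* Call $y\in Y_j$ *good* if $u(y)$ is $Z$-reachable and not in $Z$, and *bad* otherwise. Let $U$ consist of the $Z$-reachable vertices that are bad or lie in $Y_{<j}$. Let $W$ initially be the set of good vertices.

While some $v\in U$ is not $(Z\cup W)$-reachable, take a path from $r$ to $v$ that avoids $Z-v$. Let $y$ be the last $(Z\cup W)$-reachable vertex of $W$ on it. Let $y'$ be the next vertex of $W$, if there is one. Remove $y$ and $y'$ from $W$.

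If there is no $y'$, then $v$ becomes reachable. Otherwise $u(y')\in U$ was unreachable, because $y'$ was, and it now becomes reachable. So at most $2|U|$ vertices are removed in total.

Call the final set $W_j$, and add its marked vertices to $Z$. All of $U$ remains reachable, and so does every good vertex $y$, through $u(y)$. Thus *stage $j$ makes no vertex of $Y_{\le j}$ unreachable*. In particular, $Z$ remains exposed.

*Analysis.* Let $v\in Y_i$ and $j<i$. Consider the component of $v$ after deleting $Y_{\le j}$. If it contains $r$, then $v$ is reachable after stage $j$. Otherwise, by (i), it has at least two neighbors in $Y_{\le j}$. Fix two of them as *witnesses*.

If $v$ is reachable before stage $j$, then so are both witnesses, and they remain reachable. Hence $v$ can become unreachable in stage $j$ only if both witnesses are marked.

Consequently, $y$ can be bad only if $u(y)$ is marked or one of the fewer than $D$ witness pairs of $u(y)$ is entirely marked. Let $b_j$ count these events over all $y\in Y_j$. Then
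$$\mathbb E\,b_j\le(p+Dp^2)9^j\le\tfrac9{64}9^j .$$
Since $|Y_{<j}|\le9^j/8$, we have
$$|W_j|\ge\tfrac34 9^j-3b_j,\qquad\text{and so}\qquad \mathbb E|W_j|\ge\tfrac14 9^j .$$
The set $W_j$ depends only on marks of earlier stages. Therefore $\mathbb E\,a(Z)\ge\frac p4\sum_j9^ja_j$.

To derandomize, fix the marks stage by stage using conditional expectations. In the estimator, a stage that has started contributes $a_j$ times the number of marked vertices of $W_j$. A later stage contributes $a_jp(\frac349^j-3b_j)$, which is an explicit quadratic polynomial in the marks. Starting a stage cannot decrease the conditional expectation. ∎

### 3.4 The Core

Let $T$ be a spanning tree of $G$ with root $r$ and depth at most $d$. Let $B\ni r$ be the vertex set of a subtree of $T$ with $d|B|=O(k)$. This section proves the following.

**Lemma 6.** Either we can find a solution of value $\Omega(g)$, or every connected $S\ni r$ of size at most $2k$ satisfies $|w(S\cap B)|=O(g\sqrt{\log k})$.

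**Stems.** The *class* of $u\in B$ consists of the vertices whose nearest ancestor in $B$ is $u$, including $u$ itself. The class without $u$ is the *territory* of $u$. Contracting all classes gives a graph $G'$ on $B$.

A *stem* is a descending path of $T$ inside $B-r$, possibly a single vertex. A stem $Q$ is *above* a stem $P$, and $P$ is *below* $Q$, if they are disjoint and $Q$ meets the tree path from the top of $P$ to $r$. Let $I(Q,P)$ be the part of that path strictly between them. We use two conditions on such pairs.

- **(A)** $Q\cup P$ separates $I(Q,P)$ from $r$ in $G'$. This includes the case $I(Q,P)=\emptyset$.
- **(B)** $Q\cup P'$ separates $P$ from $r$ in $G'$, for some $P'$ that is empty or a stem below $P$.

**Links.** A connected set can pass through the territory of $u$ without using $u$. Such detours may be long, so we charge the price $\pi=g\sqrt{\log k}/k$ per edge, rounded up to a rational within a factor 2.

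Let $u\in B-r$, and let $F$ be a set of edges inside its territory. Two $G'$-neighbors of $u$ are joined by a *link* if their classes are adjacent to a common component of the graph formed by the territory and $F$. Let $G'_u(F)$ be $G'-u$ together with these links.

Let $C_u$ be the component of $r$ in $G'-u$, and let $N_u$ be the set of neighbors of $u$ in $C_u$. Within $C_u$, a vertex $y$ *dominates* $x$ if every $r$–$x$ path contains $y$. A pair $(y,v)$ in $C_u$ *splits* $u$ if neither dominates the other, each dominates some vertex of $N_u$, and together they dominate all of $N_u$.

The resulting partition of $N_u$ into two *sides* does not depend on the pair. In the dominator tree, it is given by the two branches at the lowest common ancestor of $N_u$.

A *bridge* is a path in $G'_u(F)$ between the two sides with no interior vertex in $C_u$. Call $u$ *bridged* if some $F$ with $\pi|F|\le|w(u)|$ yields a bridge. We decide this, and fix such an $F$, by a shortest-path computation.

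**Selection.** We run the following local-ratio procedure twice.

Process the candidates in order of non-increasing depth of their tops. A candidate $Q$ receives an edge set $F_Q$, and it *conflicts* with some of the candidates on a stack. Put
$$\rho(Q)=|w(Q)|-\pi|F_Q|-\sum_{P\text{ on the stack, in conflict with }Q}\rho(P),$$
and push $Q$ if $\rho(Q)>0$. At the end, pop the stack and accept each candidate that conflicts with none accepted so far.

In *run 1*, the candidates are all stems, and $F_Q=\emptyset$. A stem $Q$ conflicts with $P$ if they intersect, or if $Q$ is above $P$ and both (A) and (B) hold.

In *run 2*, the candidates are the vertices of $B-r$. A vertex $u$ conflicts with $v$ in two cases.

- **(C1)** $v$ is not connected to $r$ in $G'_u(F_u)$.
- **(C2)** $u$ is above $v$ and is not bridged, (B) holds, and $(y,v)$ splits $u$ for some ancestor $y$ of $u$.

We choose $F_u$ to minimize, within a factor 2, the sum of $\pi|F_u|$ and the $\rho$-values of the conflicts of type (C1). This is an instance of Theorem 1(ii). Its vertices are the territory of $u$ and the contracted components of $G'-u$. Territory edges cost $\pi$, and attachments to components are free.

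Let $\mathcal P_1,\mathcal P_2$ be the accepted families, and let $\rho_1,\rho_2$ be the total $\rho$-values of the two stacks. Every stacked candidate is accepted or conflicts with an accepted candidate pushed later. Hence $\|\mathcal P_i\|\ge\rho_i$.

**Lemma 7.** For every connected $S\ni r$ of size at most $2k$, there is a subtree $R\ni r$ of $T[B]$ with
$$|w(S\cap B)|\le|w(R)|+4\rho_1+7\rho_2+6\pi k .$$

*Proof.* Let $S'$ be the image of $S$ in $G'$. Let $R$ be the union of the tree paths from $S'$ to $r$. Let every vertex of $R\setminus S'$ choose a child in $R$. This partitions $R\setminus S'$ into a family $\mathcal A_1$ of stems, each adjacent to $S'$. We have
$$w(S\cap B)=w(R)-w(R\setminus S')-w(S'\setminus S).$$

Fix a spanning tree of $S$. For $u\in S'\setminus S$, let $F_u^*$ be its edges inside the territory of $u$. These sets have at most $2k$ edges in total. Discard each $u$ that is not bridged although $F_u^*$ yields a bridge. The discarded vertices have total absolute weight at most $2\pi k$. Let $\mathcal A_2$ consist of the remaining vertices of $S'\setminus S$.

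Put $G^*_Q=G'-Q$ for $Q\in\mathcal A_1$, and $G^*_u=G'_u(F^*_u)$ for $u\in\mathcal A_2$. Both families have the following property.

> Each member $Q$ has a walk from $r$ to $Q$ in $G'$ such that, for every other member $Q'$, any subwalk with ends outside $Q'$ becomes a walk in $G^*_{Q'}$ when its visits to $Q'$ are skipped.

For $\mathcal A_1$, walk inside $S'$ until the last step. For $\mathcal A_2$, project a path of the spanning tree of $S$.

Say that a member $Q$ *blocks* a stem $P$ if $Q$ is above $P$, condition (B) holds, and $P$ separates $I(Q,P)$ from $r$ in $G_Q^*$.

*Claim: at most three members of a family block a given stem $P$.*

Suppose that $Q_1,\dots,Q_4$ do, listed upward from $P$. In $G^*_{Q_4}-P$, the stems $Q_1,Q_2,Q_3$ lie in one component, which does not contain $r$. So the walk to $Q_3$ meets $P$. Let $\sigma_1$ be its part up to the first visit to $P$, and $\sigma_2$ its part from the last visit. Apart from vertices of $P\cup Q_4$, the walk $\sigma_1$ lies in the component of $r$, and $\sigma_2$ lies in the component of $Q_3$.

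Take $P'$ from (B) for $Q_1$. Since $\sigma_1$ avoids $Q_1$, it meets $P'$. The stem $P'$ is below $P$, so it is disjoint from $P$ and from all $Q_i$. It therefore lies in the component of $r$ and misses $\sigma_2$.

Extend $\sigma_2$ through $Q_3$ and up the tree to $r$. The extension avoids $P$, $P'$, $Q_1$, and $Q_2$. By (B), the walk $\sigma_2$ must meet $Q_1$. From that point on, the extended walk gives a walk from $Q_1$ to $r$ in $G^*_{Q_2}-P$. This contradicts the assumption that $Q_2$ blocks $P$, and proves the claim.

*Run 1.* For $Q\in\mathcal A_1$, the value $|w(Q)|$ is at most the total $\rho$-value of the stems pushed no later than $Q$ that $Q$ intersects or blocks. If $Q$ intersects such a stem $P$, it contains the top of $P$. So each $P$ is counted at most $1+3$ times, and $\|\mathcal A_1\|\le4\rho_1$.

*Run 2.* Let $u\in\mathcal A_2$. If $v$ is disconnected from $r$ in $G^*_u$, then $u$ blocks $v$, with $P'=\emptyset$.

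If $u$ and $v$ satisfy (C2), then $u$ also blocks $v$. To see this, note that the child of $u$ toward $v$ is not dominated by $y$, since otherwise $v$ would be. Hence this child, and with it all of $I(u,v)$, is dominated by $v$. A path from $r$ in $G_u^*-v$ can enter the set dominated by $v$ only along a bridge. There is no bridge, because $u$ is neither bridged nor discarded.

Comparing $F_u$ with $F_u^*$ now gives
$$|w(u)|\le\max\{\rho(u),0\}+2\pi|F_u^*|+2\sum_{v\text{ stacked, blocked by }u}\rho(v).$$
Summing over $u$ and using the claim, we get $\|\mathcal A_2\|\le7\rho_2+4\pi k$. ∎

Put $G_1=G'$. Let $G_2$ be $G'$ together with the links of every $u\in\mathcal P_2$. These are the links given by $F_u$ and, if $u$ is bridged, those given by its fixed bridging set.

**Lemma 8.** After contracting its members, $\mathcal P_i$ satisfies both hypotheses of Lemma 5 in $G_i$.

*Proof.* A member that separates another member from $r$ must be above it. In run 1 this implies (A) and (B), and in run 2 it implies (C1). Either would be a conflict, so (i) holds.

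For (ii), take $Y\subseteq\mathcal P_i$, and let $\Gamma$ be the torso of $Y+r$ in $G_i$. Let the parent of a member be the first other element of $Y+r$ on the tree path from its top to $r$. This defines a spanning tree of $\Gamma$.

*Claim: this tree has no descending path $y',y,u,v,v'$ of members in which $y,u,v$ all have degree 2 in $\Gamma$.*

In run 1, the only neighbors of $v$ are $u$ and $v'$, so (B) holds for $u$ and $v$. If (A) failed, a path from $I(u,v)$ to $r$ avoiding $u\cup v$ would yield a common neighbor of $u$ and $v$ in $\Gamma$. There is none. So $u$ and $v$ conflict, a contradiction.

In run 2, say that a vertex $x$ *sees* $z\in Y+r$ if $G_2$ has an $x$–$z$ path containing no other element of $Y+r$. Apart from $u$, a $G'$-neighbor of $u$ can see only $y$ or $v$. Since $y$ and $v$ are not adjacent in $\Gamma$, the following holds.

> (†) No path of $G_2$ whose interior avoids $Y+r$ joins a vertex that sees $y$ to a vertex that sees $v$.

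Suppose first that $v\notin C_u$. Then every vertex of $N_u$ sees $y$. Since (C1) fails, $G'_u(F_u)$ has a path from $v$ to $r$. This path first enters $C_u$ by a link $ab$ with $b\in N_u$. Going backward along the path, $a$ sees a member outside $C_u$, which must be $v$. This contradicts (†). Hence $v\in C_u$. The same argument, applied one step higher, gives $u\in C_y$.

Each vertex of $N_u$ now sees exactly one of $y$ and $v$, and is dominated by that one. The $T$-parent of $u$ sees $y$, and the $T$-child of $u$ toward $v$ sees $v$. The tree path to $y$ shows that $v$ does not dominate $y$. Since $u\in C_y$, some $r$–$u$ path in $G'$ avoids $y$. This path contains $v$, so $y$ does not dominate $v$. Thus $(y,v)$ splits $u$.

No member of $Y$ lies outside $C_u+u$, since $u$ would then have a third neighbor in $\Gamma$. A bridge in $G_2$ would therefore contradict (†), so $u$ is not bridged. Condition (B) holds with $P'=v'$. Hence $u$ and $v$ satisfy (C2), and the claim follows.

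By the claim, descending at most three steps from any member reaches a leaf of the tree or a vertex of degree at least 3 in $\Gamma$. Let $\ell$ be the number of non-root leaves. Let $m$ be the number of vertices within distance 3 of a vertex of degree at least 3. Then $|Y|\le4\ell+m$. The $\ell$ leaves are exposed, and Lemma 2 exposes at least $m/16$ members. The larger of the two sets has at least $|Y|/20$ members. ∎

*Proof (Lemma 6).* Dynamic programming finds the subtree $R\ni r$ of $T[B]$ with the largest $|w(R)|$. If $|w(R)|\ge g$, apply Lemma 1(ii). Otherwise, Lemma 7 gives the second alternative unless $\|\mathcal P_i\|\ge\pi k$ for some $i$.

In that case, Lemmas 5 and 8 give a subfamily $\mathcal Z$ that is pendant on a connected set in $G_i$ and satisfies $\|\mathcal Z\|=\Omega(\|\mathcal P_i\|/\sqrt{\log k})$. Take a spanning tree of that connected set, together with one edge to each member of $\mathcal Z$. These are fewer than $|B|$ edges.

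Each of these edges lifts to a path of $G$ with interior outside $B$. The path uses $O(d)$ edges besides those of the purchased sets $F$. The purchased sets have at most $2\|\mathcal P_i\|/\pi$ edges in total. So $\mathcal Z$ is pendant in $G$, with total size $O(k+\|\mathcal P_i\|/\pi)$. Lemma 1(iii) gives a solution of value $\Omega(\pi k/\sqrt{\log k})=\Omega(g)$. ∎

### 3.5 Complete Algorithm

Let $w^*=\max_v|w(v)|$, which we may assume is positive. Then $w^*\le\mathsf{OPT}\le kw^*$.

**Algorithm 1: SignedBonsai$(G,w,k)$**

Record a vertex of value $w^*$. For $g=2^iw^*$ with $i=0,\dots,\lceil\log_2k\rceil$, do the following.

1. If $d^2>k$, run Lemma 4 with $M=k$ and proceed to the next $g$.
2. Take a breadth-first tree $T$ with any root $r$. Let $B$ consist of $r$ and the tree paths to all vertices $v$ with $|w(v)|>d^2g/k$.
3. If $T[B]$ has at least $k/d^2$ non-root leaves, apply Lemma 1(iii) to $\lceil k/d^2\rceil$ of them and proceed to the next $g$.
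4. Let $w^\circ$ equal $w$ outside $B$ and zero on $B$. Run Lemma 4 on $w^\circ$ with $M=d^2$. If it returns a solution $S$, let $A$ be $B$ together with the interior of a shortest path from $B$ to $S$. Apply Lemma 1(ii), with the weights $w$, to $A$ and to $A\cup S$.
5. Run Lemma 6.

Return the best solution found.

*Proof (Theorem 2).* Fix $g$, and put $\beta=\sqrt{\log k}+\log^3\min\{d,k\}$. We show that the iteration finds a solution of value $\Omega(g)$, or else $\mathsf{OPT}\le C'\beta g$ for a constant $C'\ge1$.

In step 1, this follows from Lemma 4.

In step 3, the chosen leaves have total absolute weight at least $g$. They are pendant on the union of their parents' root paths, which has size $O(k)$. So the value found is $\Omega(g)$.

Otherwise $|B|\le1+k/d$, and Lemma 6 applies. If step 4 returns $S$, then $A$ and $A\cup S$ are connected and have size $O(k)$. Their weights differ by $w^\circ(S)$, so the value found is again $\Omega(g)$.

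If neither step 4 nor step 5 succeeds, every connected $S\ni r$ of size at most $2k$ satisfies
$$|w(S)|\le|w^\circ(S)|+|w(S\cap B)|=O(\beta g).$$
An optimal solution is either such a set or, after adding a shortest path to $r$, the difference of two such sets. Hence $\mathsf{OPT}=O(\beta g)$.

If $\mathsf{OPT}\le C'\beta w^*$, the recorded vertex suffices. Otherwise take the largest tested $g$ with $C'\beta g<\mathsf{OPT}$. Then $g\ge\mathsf{OPT}/(2C'\beta)$, and its iteration finds value $\Omega(g)$. ∎

## 4 Trees with Exactly $k$ Nodes

**Theorem 3.** If $20d\le k\le n/20$, then Problem 2 has a deterministic polynomial-time algorithm with ratio $O(\sqrt{\log k}+\log^3d)$.

*Proof.* We construct a list of connected $k$-sets and return the heaviest. Let $\omega$ be the difference between the largest and smallest weight on the list. It suffices to show $\mathsf{MAX}-\mathsf{MIN}=O(\alpha\omega)$, where $\alpha=\alpha(k,d)$.

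Deleting a centroid from an $m$-vertex tree leaves components that can be grouped into two sides of size at least $m/3-1$. Root a breadth-first tree $T$ at its centroid $r$, with sides $V_1$ and $V_2$. Its depth $h$ is at most $2d\le k/10$. Call $Y\subseteq V-r$ *closed* if $Y+r$ induces a subtree of $T$.

Put on the list the heaviest and the lightest $k$-vertex subtrees of $T$ containing $r$. Both are found by dynamic programming.

*Finding the shift.* For $0\le i<k$, let $f_1(i)$ and $f_2(i)$ be the weights of fixed closed sets of size $i$ in $V_1$ and $V_2$. Any closed set of size $i$ on one side combines with any closed set of size $k-1-i$ on the other. So every closed set of size $i$ in $V_a$ has weight within $\omega$ of $f_a(i)$, and
$$|f_1(i)+f_2(k-1-i)-f_1(k-1)|\le\omega.\tag{4.1}$$

The tree $T[V_a+r]$ has a centroid $c$ with two sides of size at least $n/9-1\ge2k$. Let $h\le i\le i+2j<k$. Take a closed set $Y\subseteq V_a$ of size $i$ with $c\in Y+r$. It has two disjoint extensions by $j$ vertices, one on each side of $c$. Using neither, one, or both extensions gives
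$$|f_a(i+2j)-2f_a(i+j)+f_a(i)|\le4\omega .$$

Hence $f_a$ is within $4\omega$ of its chord on $[h,k-1]$. To see this, apply the inequality at a point of largest deviation, using the nearer endpoint and its mirror image.

By (4.1), $f_1$ is also within $O(\omega)$ of an affine function on $[0,k-1-h]$. The two intervals overlap in length at least $k/2$, and $f_1(0)=0$. With $\mu=f_1(k-1)/(k-1)$, we obtain $f_1(i)=\mu i\pm O(\omega)$ for all $i$. By (4.1), the same holds for $f_2$.

Put $\tilde w=w-\mu$ on $V-r$ and $\tilde w(r)=0$. Then
$$|\tilde w(Y)|=O(\omega)\quad\text{for every closed }Y\text{ with }|Y|<k.\tag{4.2}$$

*Padding a deviant set.* Let $\Delta$ be the optimum of Problem 1 for $\tilde w$. Take closed sets $Z_1\subseteq V_1$ and $Z_2\subseteq V_2$ of size $k-1$, and let $Z_3=Z_1\cup Z_2$. Put $Z_1+r$ on the list.

Let $\tilde w_a$ be $\tilde w$ with the weights on $Z_a$ set to zero. Then $\tilde w=\tilde w_1+\tilde w_2-\tilde w_3$. We carry out the following for all three values of $a$. For at least one of them, Theorem 2 and Lemma 1(ii) give a connected set $S$ of size at most $k/10$ with $|\tilde w_a(S)|=\Omega(\Delta/\alpha)$.

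Let $A$ be the interior of a shortest path from $Z_a+r$ to $S$. One of the sets $A$ and $A\cup(S\setminus(Z_a+r))$ has absolute $\tilde w$-weight $\Omega(\Delta/\alpha)$. Its size is at most $k/5$, and its components are pendant on $Z_a+r$.

Cover $Z_a+r$ by $O(1)$ subtrees of size at most $k/10$. Assign each pendant component to an adjacent subtree. One subtree receives a union $P$ of components with $|\tilde w(P)|=\Omega(\Delta/\alpha)$.

Extend this subtree inside $Z_a+r$ to a subtree that contains $r$ and has size $k-|P|$. Put its union with $P$ on the list. Comparing it with $Z_1+r$ and using (4.2) gives $\Delta=O(\alpha\omega)$.

*The root.* Every connected $k$-set $S$ satisfies
$$w(S)=\mu k+\tilde w(S)+[r\in S]\,(w(r)-\mu).$$
If all such sets contain $r$, then $\mathsf{MAX}-\mathsf{MIN}\le2\Delta$. Otherwise some component of $G-r$ has at least $k$ vertices, and we put a connected $k$-set from it on the list. Then $|w(r)-\mu|\le\omega+2\Delta$, so $\mathsf{MAX}-\mathsf{MIN}\le\omega+4\Delta$. ∎

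## 5 Hardness of Approximation

**Theorem 4.** Consider instances with $d=O(\log k)$ and $20d\le k\le n/20$. Unless P = NP, neither problem has a polynomial-time constant-factor approximation on these instances. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$, neither has a polynomial-time $(\log k)^{1/2-\epsilon}$-approximation on them, for any fixed $\epsilon>0$.

We use the following result.

**Theorem 5 (Samorodnitsky and Trevisan [16]).** For every fixed integer $b\ge2$, SAT has a non-adaptive polynomial-time verifier with logarithmic randomness that reads $b^2+2b$ proof bits. For each random string, it accepts at most $4^b$ settings of these bits. Its completeness is at least $1/2$, and its soundness error is at most $2^{1-b^2}$.

*Proof (Theorem 4).* Take a formula of length $N$ and repeat the verifier $t$ times independently. Let $R=N^{O(t)}$ be the number of random strings.

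An *item* is a random string together with an accepted setting of the bits read. There are $m\le4^{bt}R$ items. Two items *clash* if they give some proof bit different values. We may assume that at least two pairs clash, since otherwise the best acceptance probability is easy to compute.

Let $n_i$ be the number of items that read bit $i$. For every $i$, add mass $1/n_i$ to each pair that disagrees on bit $i$. The total mass is at most $\sum_in_i$. Normalize it to a probability distribution $\nu$ on clashing pairs. For a set $Z$ of items, let $\nu(Z)$ be the probability that both ends lie in $Z$. Put
$$\beta=2^{(1-b^2)t},\qquad\gamma=(b^2+2b)\,t\,4^{bt},$$
so that $\sum_in_i\le\gamma R$.

If the formula is satisfiable, some clash-free set has at least $2^{-t}R$ items.

If it is unsatisfiable, every clash-free set has at most $\beta R$ items. Given any $Z$, let $z_i^0$ and $z_i^1$ count its items that set bit $i$ to 0 and to 1. Removing the minority for every bit leaves a clash-free set. By Cauchy–Schwarz, the number of items removed is at most
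$$\sum_i\sqrt{z_i^0z_i^1}\le\Bigl(\sum_in_i\Bigr)^{1/2}\Bigl(\sum_i\frac{z_i^0z_i^1}{n_i}\Bigr)^{1/2}\le\gamma R\sqrt{\nu(Z)} .$$
Thus, in the unsatisfiable case,
$$|Z|/R\le\beta+\gamma\sqrt{\nu(Z)}.\tag{5.1}$$

*The graph.* Let $H_0$ be a single *hub* of weight 0. The graph $H_\ell$ has a hub of weight $m/R$, adjacent to one vertex of weight $-1/R$ for each item. For every clashing pair $e$, it also contains a copy of $H_{\ell-1}$ with weights scaled by $\nu(e)$. The hub of this copy is adjacent to both items of $e$.

Let $S$ be a connected set containing the top hub of $H_\ell$, and let $Z$ be the set of top-level items outside $S$. Then $w(S)$ equals $|Z|/R$ plus the weight of $S$ in the copies. Each nonempty intersection with a copy is connected and contains the hub of that copy. Copies whose pair lies inside $Z$ are missed entirely. By induction, $w(S)\ge0$.

In the satisfiable case, omit a largest clash-free set in every copy at every depth. The remainder is connected and has weight at least $2^{-t}\ell$.

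In the unsatisfiable case, we claim that $w(S)\le\beta\ell+\gamma\sqrt\ell$. With $x=\nu(Z)$, induction and (5.1) give
$$w(S)\le\beta\ell+\gamma\bigl(\sqrt x+(1-x)\sqrt{\ell-1}\bigr)\le\beta\ell+\gamma\sqrt\ell .$$
The last step uses $1-x\le\sqrt{1-x}$ and Cauchy–Schwarz.

For a connected set without the top hub, consider the smallest copy containing it. Adding the hub of that copy keeps the set connected and changes its weight by at most $m/R\le\gamma$.

*Parameters.* Put $D=4^{b^2t}$ and $k=|V(H_D)|\ge2^D$. Attach $20k$ leaves of weight 0 to the top hub. The diameter is at most $4D$, so the stated restrictions hold for large $t$.

Every connected $k$-set contains the top hub, and $H_D$ itself has weight 0. Hence $\mathsf{MIN}=0$. The new leaves can pad any connected subset of $H_D$ containing the top hub to size $k$.

In the satisfiable case, $\mathsf{OPT}$ and $\mathsf{MAX}$ are both at least $2^{-t}D$. In the unsatisfiable case, both are at most $\beta D+\gamma\sqrt D+\gamma\le3\gamma\sqrt D$. For large $t$, the gap is therefore at least
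$$2^{(b^2-2b-2)t}.$$
Moreover, $\log k=O(Dt\log N)$, and the weights have bit length polynomial in $k$.

For $b=3$ and constant $t$, the reduction takes polynomial time, and the gap is an arbitrarily large constant.

For $t=\lceil\log_2\log_2N\rceil$, the reduction takes quasi-polynomial time, and $\log k=O(2^{(2b^2+2)t})$. The gap is
$$\Omega\bigl((\log k)^{(b^2-2b-2)/(2b^2+2)}\bigr).$$
The exponent tends to $1/2$ as $b$ grows. ∎

## 6 Related Work

For non-negative weights, constant factors were obtained by Johnson, Minkoff, and Phillips [13], by Seufert et al. [17], and by Paul et al. [15]. Work on signed weights has concentrated on exact methods, including branch-and-cut [3, 4] and exponential-time algorithms for the cardinality-constrained problem [8]. We know of no published polylogarithmic guarantee for either of our problems with signed weights.

The closest techniques come from connected maximum cut and weighted maximum leaf trees. Hajiaghayi et al. [11] eliminate unweighted vertices and then use trees with many leaves, which is the idea behind our torsos. Gandhi et al. [7] obtain a constant ratio for 0/1 leaf weights and a logarithmic ratio for general weights. Their problems have neither signs nor a size bound. Lemma 5 combines all weight scales instead of selecting one. Lemma 2 is a variant of standard bounds on leafy spanning trees, such as the one in [11].

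Several other ingredients are borrowed. Assigning auxiliary profits and collecting them with a tree, as in Lemma 3, follows Khuller, Purohit, and Sarpatwar [14]. Reconnecting with two vertices at a time, as in Lemma 5, is familiar from connected dominating sets [10]. The stack procedure is the local-ratio method [1]. The clash graph is that of Feige et al. [5], and recursive amplification of a gap is in the spirit of Halperin and Krauthgamer [12].

## 7 Conclusions

On graphs of diameter at most $2^{(\log k)^{1/6}}$, the most deviant subtree with at most $k$ nodes can be approximated within $O(\sqrt{\log k})$. The exponent cannot be lowered unless NP has quasi-polynomial-time algorithms. When also $20d\le k\le n/20$, the same is true of the shift-invariant $k$-cardinality tree problem. In particular, unless P = NP, no polynomial-time choice of shift gives Bonsai a constant shift-invariant guarantee.

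For unrestricted diameter, our bounds place the exponent for Problem 1 between $1/2$ and $3$. We have not determined whether $1/2$ is attainable there. We have also not implemented the algorithm or optimized its running time.

## Bibliography

[1] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A Unified Approach to Approximating Resource Allocation and Scheduling. *Journal of the ACM*, 48(5), 2001.

[2] M. Demange and V. Th. Paschos. On an Approximation Measure Founded on the Links between Optimization and Polynomial Approximation Theory. *Theoretical Computer Science*, 158, 1996.

[3] M. T. Dittrich, G. W. Klau, A. Rosenwald, T. Dandekar, and T. Müller. Identifying Functional Modules in Protein-Protein Interaction Networks: An Integrated Exact Approach. *Bioinformatics*, 24(13), 2008.

[4] M. El-Kebir and G. W. Klau. Solving the Maximum-Weight Connected Subgraph Problem to Optimality. arXiv:1409.5308, 2014.

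[5] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive Proofs and the Hardness of Approximating Cliques. *Journal of the ACM*, 43(2), 1996.

[6] J. Feigenbaum, C. H. Papadimitriou, and S. Shenker. Sharing the Cost of Multicast Transmissions. *Journal of Computer and System Sciences*, 63(1), 2001.

[7] R. Gandhi, M. Hajiaghayi, G. Kortsarz, M. Purohit, and K. Sarpatwar. On Maximum Leaf Trees and Connections to Connected Maximum Cut Problems. *Information Processing Letters*, 129:31–34, 2018.

[8] S. Gaspers. Monotone Local Search with Sample-Dependent Running Times. arXiv:2611.01774, 2026.

[9] M. X. Goemans and D. P. Williamson. A General Approximation Technique for Constrained Forest Problems. *SIAM Journal on Computing*, 24(2), 1995.

[10] S. Guha and S. Khuller. Approximation Algorithms for Connected Dominating Sets. *Algorithmica*, 20(4), 1998.

[11] M. Hajiaghayi, G. Kortsarz, R. MacDavid, M. Purohit, and K. Sarpatwar. Approximation Algorithms for Connected Maximum Cut and Related Problems. In *ESA*, 2015. arXiv:1507.00648.

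[12] E. Halperin and R. Krauthgamer. Polylogarithmic Inapproximability. In *STOC*, 2003.

[13] D. S. Johnson, M. Minkoff, and S. Phillips. The Prize Collecting Steiner Tree Problem: Theory and Practice. In *SODA*, 2000.

[14] S. Khuller, M. Purohit, and K. Sarpatwar. Analyzing the Optimal Neighborhood: Algorithms for Budgeted and Partial Connected Dominating Set Problems. In *SODA*, 2014.

[15] A. Paul, D. Freund, A. Ferber, D. B. Shmoys, and D. P. Williamson. Budgeted Prize-Collecting Traveling Salesman and Minimum Spanning Tree Problems. *Mathematics of Operations Research*, 45(2), 2020.

[16] A. Samorodnitsky and L. Trevisan. A PCP Characterization of NP with Optimal Amortized Query Complexity. In *STOC*, 2000.

[17] S. Seufert, S. Bedathur, J. Mestre, and G. Weikum. Bonsai: Growing Interesting Small Trees. Research Report MPI-I-2010-5-005, Max-Planck-Institut für Informatik, 2010.
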